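# Learning Separable Latent-Variable PCFGs from One or Two Brackets per Sentence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of each parse tree must be annotated for a latent-variable PCFG to be learnable. We assume bounded expected yield lengths and two separability conditions: known features of the surrounding words distinguish the hidden states of each label, and these states have linearly independent yield distributions. We prove that one random bracket per sentence then suffices to learn all span marginals in polynomial time, even if sentence lengths are reweighted by an unknown bounded factor. For unlabeled brackets and no reweighting, two brackets suffice to learn the distribution over trees, and one does not.

## 1 Introduction

Statistical parsers are usually trained on complete parse trees, which are expensive to produce. Isolated brackets are much cheaper. The standard way to train a grammar on them is the EM algorithm, which may stop at a poor local optimum.

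For complete trees, Cohen et al. (2012) gave a spectral algorithm that learns latent-variable PCFGs (L-PCFGs) under a singular value condition. Their estimator samples only one node from each training tree. Their parser uses only the marginal probabilities of single labeled spans. This suggests a question: *is it enough to annotate the span of that one node?*

Their method does not settle this. Its tensors are estimated from a node together with both children, and a single bracket does not show where the children meet. In fact, single brackets do not determine the tensors at all.

In this paper we show that the marginals can nevertheless be learned in polynomial time. We assume bounded expected yield lengths, and two conditions that follow from the singular value condition when its features depend only on words. The results are as follows:

- *A least-squares form of the inside algorithm.* Section 5 gives our main tool (theorem 1). It computes inside terms without estimating any rule parameters.
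- *Marginals from one bracket.* Section 6 shows that one random bracket per sentence, labeled or not, gives all marginals to any accuracy in $\ell_1$, and hence a near-optimal parser (theorem 2). Sentence lengths may be reweighted by an unknown bounded factor. Without the second condition, the problem is as hard as learning parity with noise (theorem 3).
- *Trees from two brackets.* Section 7 gives two separable grammars with the same marginals and no tree in common (theorem 4). For unlabeled brackets and no reweighting, two random brackets per sentence give the tensors and the distribution over trees in polynomial time (theorem 5).

## 2 Related Work

Provable algorithms for latent-variable tree models include those of Bailly et al. (2010), Cohen et al. (2012, 2014) and Cohen and Collins (2014). All of them observe rule applications. Learning from partial bracketings goes back to Pereira and Schabes (1992); see also Hwa (1999) and Shi et al. (2021). We know of no earlier polynomial-time guarantee for learning marginals from isolated brackets. For unannotated sentences, Hsu et al. (2012) show that PCFGs are not identifiable in general. The closest work is by Bailly et al. (2013), who impose the inside-outside recursions as linear constraints on a matrix of contexts and strings and then minimize its nuclear norm.

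We borrow several ideas. Golowich et al. (2025), following Liu and Moitra (2025), control error growth in sequence models by solving convex programs at prediction time. They also enlarge a spanning set when prediction fails, and bound the number of enlargements by a determinant argument (cf. Dani et al., 2008). Those algorithms query the target model, whereas we have only samples, and the split points are hidden. Recursions for prefix and substring probabilities are due to Jelinek and Lafferty (1991) and Corazza et al. (1991). We encode contexts as in the proof that context-free languages are closed under cyclic shift (Maslov, 1973). Theorem 5 uses a noncommutative form of decompounding (Buchmann and Grübel, 2003). Theorem 3 extends the parity construction of Kearns et al. (1994).

## 3 Notation

The vocabulary is $\Sigma$. We write $|y|$ for the length of a string $y$, and $y^-$ for $y$ without its last word. Substrings are nonempty, and $y_\alpha$ is the substring on an interval $\alpha$ of positions. For vector-valued functions on nonempty strings, define
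$$(u*v)(y)=\sum_{y=y'y''}u(y')\otimes v(y''),$$
where $y'$ and $y''$ are nonempty.

We use $\|\cdot\|$ for the Euclidean and operator norms, $A^+$ for the pseudo-inverse, and $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$. The all-ones vector is $\mathbf 1$, the basis vectors are $\mathbf e_i$, and $[[\cdot]]$ is an indicator. Inequalities between vectors or matrices are entrywise.

Running times count arithmetic operations, with square roots, SVDs and feature evaluations treated as exact primitives. The letter $K$ stands for a fixed polynomial in the size parameters of the result at hand, and may change from line to line. It never depends on the internal accuracies $\tau,\theta,\epsilon_1,\epsilon_2$, which are chosen afterwards as sufficiently small inverse polynomials.

## 4 L-PCFGs and Brackets: Basic Definitions

A *state* $h\in\{1,\dots,m\}$ is a non-terminal paired with a hidden value. Each state has a visible *label*, normally its non-terminal. In the *unlabeled* case all states have the same label.

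The root state has distribution $\pi$. A state rewrites to a word or to two states, and $R_{h,bc}$ is the probability of $h\to b\,c$. This includes the grammars of Cohen et al. (2012). We assume throughout that the yield of every state has expected length at most $L$. We write $p(t)$ for the probability of a tree $t$, with hidden values summed out.

Let $f_h(y)$ be the probability that $h$ yields $y$. A *context* is a pair $(l,r)$ of possibly empty strings. We encode it as the string $o=r\#l$, where $\#$ is a new word. Let $g_h(o)$ be the outside probability of $h$ in that context. Then $g(\#)=\pi$, and on strings of length at least two,
$$f=R(f*f),\qquad g_b=\sum_{h,c}\big[R_{h,bc}\,(f_c*g_h)+R_{h,cb}\,(g_h*f_c)\big].\tag{1}$$
Here $f$ vanishes on strings containing $\#$, and $g$ vanishes unless there is exactly one $\#$.

Write $f^a,g^a$ for the subvectors belonging to label $a$. The *marginal* of the span $y$ with label $a$ in the sentence $x=lyr$ is
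$$\mu(a,o,y)=g^a(o)^\top f^a(y).$$

A *one-bracket example* is generated in two steps:

- Draw a tree with probability $\omega(|x|)\,p(t)$, where $x$ is its sentence. The function $\omega$ is an unknown length bias, normalized so that these probabilities sum to one.
- Choose one of its $2|x|-1$ nodes uniformly. Reveal only $x$ and the span and label of that node.

A *two-bracket example* reveals two nodes, chosen independently.

We give a one-bracket example the weight $2|x|-1$, so that $(a,o,y)$ has weighted probability $\omega(|x|)\mu(a,o,y)$. This weight matters even when $\omega\equiv1$. Without it, the inside and outside of a uniform node are generally dependent given its state, because $1/(2|x|-1)$ involves both. An unknown $\omega$ creates the same kind of dependence, and we cannot divide it out.

## 5 Least-Squares Form of the Inside Algorithm

We will apply one algorithm to several recursions of the following type.

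**Definition 1** *Let $u$ map nonempty strings to $\mathbb R^k_{\ge0}$ and satisfy $u(y)=R(u*u)(y)$ for $|y|\ge2$, where $R\ge0$. Define*
$$z=\sum_yu(y),\quad M_1v=R(v\otimes z),\quad M_2v=R(z\otimes v),\quad M=M_1+M_2,\quad N=\sum_{q\ge0}M^q.$$
*The system is $B$-stable if $k$, the vocabulary size, and all entries of $R$, $z$ and $N$ are at most $B$.*

For $u=f$ we have $z=\mathbf 1$, and $N_{hb}\le2L$ is the expected number of nodes with state $b$ in a tree rooted at $h$.

**Theorem 1** *Let $u$ be $B$-stable and let $n,d\le B$. For each $j\le n$, let $A_j$ be an unknown $d\times k$ matrix with $\|A_j\|\le B$, $\sigma_{\min}(A_j)\ge1/B$, and all entries of its first row at least $1/B$. Put $F(y)=A_{|y|}u(y)$ for $|y|\le n$. Suppose we can draw independent pairs $(Y,Z)$ with $|Y|\le n$, $\|Z\|\le B$ and*
$$\mathbb E\big[Z\,[[Y=y]]\big]=F(y).$$
*Then in time polynomial in $B$, $1/\epsilon$ and $\log(1/\delta)$ we can construct a function $\hat F$, computable in polynomial time, such that $\sum_{|y|\le n}\|\hat F(y)-F(y)\|\le\epsilon$ with probability at least $1-\delta$.*

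We call $(Y,Z)$ a *sampler* for $F$. Two samplers can be *merged*: use one of them at random, double its vector, and let the two share the first coordinate and no other.

The algorithm first enlarges the system, so that its first coordinate counts substrings.

**Lemma 1** *At the cost of a polynomial increase in $B$, we may assume that $u$ vanishes on strings longer than $n$, that $F=Au$ for a single matrix with $\|A\|\le B$ and $\sigma_{\min}(A)\ge 1/B$, and that the first coordinate $\nu$ of $F$ satisfies*
$$\|F(y)\|\le B\nu(y),\qquad \sum_{w\in\Sigma}\nu(wy)\le\nu(y),\qquad\sum_{w\in\Sigma}\nu(yw)\le\nu(y).\tag{2}$$
*Eq. 2 replaces the assumption on first rows.*

Put $C=AR(A^+\otimes A^+)$, $d'=d+d^2$, and
$$\Phi(y)=\big(F(y),(F*F)(y)\big)\in\mathbb R^{d'},\qquad\Gamma=[\,\mathrm{Id},\,-C\,].$$
Then $\Gamma\Phi(y)=0$ for $|y|\ge2$. Other matrices may satisfy the same identity as $C$, and running the inside algorithm with one of them could amplify errors at every level.

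We therefore collect moments of $\Phi$ in a matrix $Q$. Figure 1 fills in a whole chart at once, asking that each cell, together with its sum over splits, lie near the span of these moments.

---

**Inputs:** A matrix $Q\succeq\mathrm{Id}$ of order $d'$, with $W=Q^{-1/2}$; estimates $\hat F(w)$ for $w\in\Sigma$; a tolerance $\tau$.

**Conventions:** Single words are *solved*. On unsolved strings, including those longer than $n$, $\hat F=0$. The positive part of the first coordinate of $\hat F$ is $\hat\nu$.

**Algorithm:** For $2\le|y|\le n$, first process the proper substrings of $y$. Call $y$ *reached* if $\hat\nu>0$ on all of them. If $y$ is not reached, it is unsolved. Otherwise:

1. Set $s(y)=\hat\nu(y^-)$.
2. A *chart* $\chi$ assigns a vector $\chi_\alpha\in\mathbb R^d$ to each interval $\alpha$ of $y$. Summing over splits of $\alpha$, define
$$X_\alpha(\chi)=\sum_{\alpha=\alpha'\alpha''}\big[\chi_{\alpha'}\otimes\hat F(y_{\alpha''})+\hat F(y_{\alpha'})\otimes\chi_{\alpha''}-\hat F(y_{\alpha'})\otimes\hat F(y_{\alpha''})\big].$$
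3. Define the residual $\xi(\chi)$ to have blocks
$$\xi_\alpha=\chi_\alpha-\hat F(y_\alpha)\ \text{ if }|\alpha|=1,\qquad \xi_\alpha=\frac{W(\chi_\alpha,X_\alpha(\chi))}{s(y_\alpha)}\ \text{ otherwise.}$$
4. Minimize $\|\xi(\chi)\|$ by linear least squares, obtaining $\chi^*$ and $\xi^*$.
5. If $\|\xi^*\|\le\tau$, then $y$ is *solved*, and $\hat F(y)$ is the top cell of $\chi^*$. Otherwise $y$ is unsolved and is called *stuck*, and $\lambda(y)=\xi^*/\|\xi^*\|$.

*Figure 1: The least-squares inside algorithm.*

---

Stuck strings tell us which moments to collect next. Call a string $v$ with $\hat\nu(v)>0$ *balanced* if $\sum_w\hat\nu(wv)$ and $\sum_w\hat\nu(vw)$ are both at most $(1+1/n)\hat\nu(v)$. Let $\mathcal S$ be the set of stuck strings whose proper substrings are all balanced. For reached $v$, define the feature vector
$$T(v)=\sum_{(y,\alpha):\ y\in\mathcal S,\ y_\alpha=v}\frac{s(y)}{s(v)}\,\lambda_\alpha(y),\tag{3}$$
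and put $T(v)=0$ for all other strings. Figure 2 gives the learning algorithm, and section 9.1 proves theorem 1.

---

1. Estimate each $F(w)$, $w\in\Sigma$, to within $\tau^2$. Set $Q=\mathrm{Id}$.
2. From fresh samples, compute $\hat H$ within Frobenius distance $\tau^4$ of $H=\sum_v\Phi(v)T(v)^\top$.
3. If $\|W\hat H\|_F\le\tau^2$, return the function $\hat F$ of figure 1. Otherwise add $\tau^{-8}\hat H\hat H^\top$ to $Q$ and go to step 2.

*Figure 2: Collecting moments.*

---

## 6 Estimating the Marginals from One Bracket

The learner is given $m$, $L$, a number $\sigma\in(0,1]$, and a function $\psi$ from contexts to $\mathbb R^d$ with $\|\psi\|\le1$.

**Condition 1** *For each label $a$, the matrix $J^a=\sum_o\psi(o)g^a(o)^\top$ has $\sigma_{\min}(J^a)\ge\sigma$.*

**Condition 2** *For each label $a$ and each vector $v$, $\sum_y|v^\top f^a(y)|\ge\sigma\|v\|$.*

Condition 2 does not require the learner to know any inside features. To compare with Cohen et al. (2012), suppose that there is some $\phi$ with $\|\phi\|\le1$ for which each matrix $\sum_{o,y}\mu(a,o,y)\phi(y)\psi(o)^\top$ has one singular value of at least $\sigma_0$ for every state with label $a$. This matrix equals $I^a(J^a)^\top$, where $I^a=\sum_y\phi(y)f^a(y)^\top$. Since $\|I^a\|\le\sqrt m$ and $\|J^a\|\le2L$, both conditions hold with $\sigma=\sigma_0/(2L\sqrt m)$.

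**Theorem 2** *Assume conditions 1 and 2, and that $\sigma\le\omega\le1/\sigma$. From one-bracket examples, the algorithm in figure 3 constructs a function $\hat\mu$ such that, with probability at least $1-\delta$,*
$$\sum_{a,o,y}\big|\hat\mu(a,o,y)-\omega(|o|+|y|-1)\,\mu(a,o,y)\big|\le\epsilon.$$
*The sample size, the training time and the time to evaluate $\hat\mu$ are polynomial in $m$, $|\Sigma|$, $d$, $L$, $1/\sigma$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof:* See section 9.2. ∎

The parser of Goodman (1996) returns the labeled binary tree whose spans have the largest total marginal. If it uses $\hat\mu$, its expected number of correct brackets on the corpus distribution is within $\epsilon$ of the best possible. This is because its loss on each sentence is at most the total error on the spans where its tree differs from the optimal one.

---

Let $n=\lceil12mL^3/(\sigma\epsilon)\rceil$, where $\epsilon\le1$. An example with $|o|>n$ or $|y|>n$ gives $Z=0$.

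1. Apply theorem 1, with accuracy $\epsilon_1$, to
$$Y=y,\qquad Z=(2|x|-1)\big(1,\ \mathbf e_a\otimes\mathbf e_{|o|}\otimes\psi(o)\big).$$
Let $F_a(y)$ be the block of the target function for label $a$, and $\hat F_a(y)$ its estimate.
2. Set $\phi_a(y)=\hat F_a(y)/\|\hat F_a(y)\|$, with $0/0=0$. Compute $\tilde S_{a,j}$ within $\epsilon_1$ of $\sum_{|y|=j}\phi_a(y)F_a(y)^\top$ by averaging over samples.
3. Apply theorem 1, with accuracy $\epsilon_1$, to the merger of the first sampler with
$$Y=o,\qquad Z=(2|x|-1)\big(1,\ \mathbf e_a\otimes\mathbf e_{|y|}\otimes\phi_a(y)\big).$$
Let $\hat G_{a,j}(o)$ be the estimated block for label $a$ and width $j$.
4. For $|o|\le n$ and $j=|y|\le n$, return
$$\hat\mu(a,o,y)=\hat F_a(y)^\top(\tilde S_{a,j}+\theta\,\mathrm{Id})^{-1}\hat G_{a,j}(o).$$
Return zero otherwise.

*Figure 3: Learning from one bracket per sentence.*

---

Condition 2 cannot simply be dropped. In *learning parity with noise*, one must recover $s\in\{0,1\}^n$ from pairs $(x,\langle s,x\rangle\oplus e)$, where $x$ is uniform and $e$ is an independent bit equal to 1 with probability $1/4$.

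**Theorem 3** *If some algorithm achieves the guarantee of theorem 2 without condition 2, even for $\omega\equiv1$ and at most two states per label, then parity with noise can be learned in polynomial time.*

*Proof:* See section 9.3. ∎

## 7 Estimating the Tensors from Two Brackets

Theorem 2 cannot be proved by first recovering the distribution over trees.

**Theorem 4** *There are two unlabeled grammars that satisfy conditions 1 and 2 with $\sigma=1/4$, have identical marginals, and have no tree in common.*

*Proof:* Both grammars generate one sentence of five distinct words. States are the reachable spans $[i,j]$, with $0\le i<j\le5$. In grammar $\beta\in\{0,1\}$, let $k(i,j)=2+((i+j+\beta)\bmod2)$. Spans split as follows:

- The root $[0,5]$ splits at $1$, $4$ or $k(0,5)$, with probabilities $\frac12,\frac14,\frac14$.
- The span $[1,5]$ splits at $4$ or $k(1,5)$, with equal probability.
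- The spans $[0,4]$ and $[1,4]$ split at $k(0,4)$ and $k(1,4)$ respectively.
- Every other span splits off its first word, or emits its only word.

Thus a uniform pair $(i,j)\in\{0,1\}\times\{4,5\}$ is selected, and $[i,j]$ is split at $k=k(i,j)$. The tree determines $(i,j,k)$, and hence $\beta$.

Its brackets fall into three groups, determined by $(i,j)$, by $(i,k)$ and by $(k,j)$. Each of these pairs is uniform on the same four values in both grammars, so the marginals agree.

Distinct states yield distinct strings, which gives condition 2. Each state occurs with probability at least $1/4$, so condition 1 holds with $\psi$ the indicator vector of $(|l|,|r|)$. ∎

A second bracket removes the ambiguity, although the data do not say whether one bracket is a child of the other.

**Theorem 5** *In the unlabeled case with $\omega\equiv1$, assume conditions 1 and 2. From two-bracket examples we can compute a rule tensor, word vectors and a root vector whose tree weights $\hat p$ satisfy $\sum_t|\hat p(t)-p(t)|\le\epsilon$ with probability at least $1-\delta$. The sum is over trees of all sizes. The sample size and running time are polynomial in the parameters of theorem 2.*

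*Proof:* See section 9.4. ∎

## 8 Discussion

With three random brackets, one sometimes sees a node and both its children, which is what the spectral algorithm needs. For separable grammars with unlabeled brackets, our results show that the number required is exactly two for the distribution over trees, while one is enough for parsing.

There are three limitations. Our polynomials are large, and we have not tried to optimize them. The output of theorem 2 is a procedure for computing marginals rather than a grammar, and it is slower than the inside-outside algorithm. Finally, $\psi$ may read only words, whereas with complete trees it may also read the surrounding rules.

## 9 Proofs

We use one elementary fact repeatedly. Let $M\ge0$ be block triangular with at most four diagonal blocks, and let its order and entries be at most $K$. If $\sum_qM_0^q$ has entries at most $K$ for each diagonal block $M_0$, then so does $\sum_qM^q$, for a larger $K$.

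### 9.1 Proof of Theorem 1

*Proof of lemma 1:* First split each component by length: $u_{h,j}(y)=u_h(y)[[\,|y|=j\,]]$ for $j\le n$. These functions form a system with coefficients $R_{h,bc}[[j=j'+j'']]$. Its matrix $M'$ satisfies $\sum_{j'}M'_{(h,j),(b,j')}\le M_{hb}$. The same inequality follows for all powers, so the new system is $K$-stable.

Replace $Z$ by $(Z_1,\mathbf e_{|Y|}\otimes Z)$. This is a sampler for $Au$, where $A$ has first row at least $1/B$ and its other rows form $\mathrm{diag}(A_1,\dots,A_n)$.

For this new $u$, sum over possibly empty $l,r$ to define
$$u^{\rm pre}(y)=\sum_ru(yr),\qquad u^{\rm suf}(y)=\sum_lu(ly),\qquad u^{\rm sub}(y)=\sum_{l,r}u(lyr).$$
For $|y|\ge2$, separate the cases where the top split does and does not fall inside $y$:
$$u^{\rm pre}=R(u*u^{\rm pre})+M_1u^{\rm pre},\quad u^{\rm suf}=R(u^{\rm suf}*u)+M_2u^{\rm suf},\quad u^{\rm sub}=R(u^{\rm suf}*u^{\rm pre})+Mu^{\rm sub}.$$
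With $N_i=\sum_qM_i^q$, this gives
$$u^{\rm pre}=N_1R(u*u^{\rm pre}),\quad u^{\rm suf}=N_2R(u^{\rm suf}*u),\quad u^{\rm sub}=NR(u^{\rm suf}*u^{\rm pre}).$$

The four functions form a system with total masses at most $n^2z$. Its matrix $M$ is block triangular, with diagonal blocks $M$, $N_1M_2$, $N_2M_1$ and $0$. Expanding in products of $M_1$ and $M_2$ shows that $\sum_q(N_1M_2)^q\le N$, and likewise for $N_2M_1$. So the system is $K$-stable.

Take $F=(Au^{\rm sub},Au,Au^{\rm pre},Au^{\rm suf})$. The first inequality in Eq. 2 holds because $u^{\rm sub}$ dominates the other three functions and the first row of $A$ is at least $1/B$. The other two hold for each component of $u^{\rm sub}$.

To sample, choose two endpoints uniformly from $\{1,\dots,n\}$. If they delimit an interval of $Y$, output that substring with the vector
$$n^2\big(Z,\ [[\text{whole string}]]Z,\ [[\text{prefix}]]Z,\ [[\text{suffix}]]Z\big).$$
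Otherwise output the zero vector. ∎

**Lemma 2** *The coefficients $s(y)/s(v)$ in Eq. 3 sum to at most $3n^2|\Sigma|$. Given $v$, we can draw in polynomial time a random vector with mean $T(v)$ and norm at most $3n^2|\Sigma|$.*

*Proof:* Let $v$ be reached. Choose $i,j$ uniformly from $\{0,\dots,n-1\}$. Starting from $v^-$ with weight 1, add $j$ words on the right and then $i$ words on the left. To extend $v'$ on the right, choose $w$ with probability proportional to $\hat\nu(v'w)$, and multiply the weight by $\sum_w\hat\nu(v'w)/\hat\nu(v')$. Extend on the left in the same way. If a sum is zero, output zero.

Finally append a uniform word to obtain $y$, and let $\alpha=\{i+1,\dots,i+|v|\}$. If $y\in\mathcal S$ and $y_\alpha=v$, output $n^2|\Sigma|\lambda_\alpha(y)$ times the weight. Otherwise output zero.

Each pair in Eq. 3 arises from exactly one sequence of choices. Its probability times its weight telescopes to $s(y)/(n^2|\Sigma|s(v))$. Every string extended along the way is a proper substring of $y$, and so is balanced. Hence the weight is at most $(1+1/n)^n<3$. This proves the second claim, and replacing $\lambda_\alpha(y)$ by 1 proves the first. ∎

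For independent samples $(Y,Z)$ and $(Y',Z')$, the two blocks of $H$ are $\mathbb E[Z\,T(Y)^\top]$ and $\mathbb E[(Z\otimes Z')\,T(YY')^\top]$. By lemma 2 and Hoeffding's inequality, polynomially many samples make the word estimates and the first $3d'$ estimates of $H$ accurate with probability $1-\delta$. Assume that they are.

Each update multiplies $\det Q$ by at least $1+\tau^{-8}\|W\hat H\|_F^2\ge\tau^{-4}$. During the first $3d'$ updates, $\|Q\|\le K\tau^{-8}\le\tau^{-9}$, so $\det Q\le\tau^{-9d'}$. Hence there are fewer than $3d'$ updates. Since $\Gamma H=0$, each $\hat H$ has $\|\Gamma\hat H\|\le\tau^4\|\Gamma\|$. Therefore
$$\|\Gamma Q^{1/2}\|^2=\|\Gamma Q\Gamma^\top\|\le(1+3d')\|\Gamma\|^2\le K.\tag{4}$$

Now fix the final $Q$. Let $e=\hat F-F$ on solved strings, and $e=0$ elsewhere. For any chart on a reached string $y$, put $\Delta_\alpha=\chi_\alpha-F(y_\alpha)$ and
$$\Lambda_\alpha=\sum_{\alpha=\alpha'\alpha''}\big[\Delta_{\alpha'}\otimes\hat F(y_{\alpha''})+\hat F(y_{\alpha'})\otimes\Delta_{\alpha''}\big].$$
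Expanding the products gives
$$X_\alpha(\chi)=(F*F)(y_\alpha)-(e*e)(y_\alpha)+\Lambda_\alpha.\tag{5}$$

**Lemma 3** *$\sum_y\|e(y)\|\le K\tau$.*

*Proof:* Let $\eta_\ell=\sum_{|y|\le\ell}\|e(y)\|$. We show that there are polynomials $K_1,K_2$, independent of $\ell$, such that
$$\eta_{\ell-1}\le1/K_1\quad\Longrightarrow\quad\eta_\ell\le K_2(\tau+\eta_{\ell-1}^2).\tag{6}$$
Since $\eta_1\le B\tau^2$, induction then gives $\eta_\ell\le2K_2\tau$ for small $\tau$.

Put $\rho(v)=2\tau$ for single words. For reached $v$, put
$$\rho(v)=\|\Gamma Q^{1/2}\|\,\tau s(v)+\|C\|\,\|(e*e)(v)\|,$$
and let $\rho=0$ elsewhere. The sum of $s(v)$ over $|v|\le\ell$ is at most $|\Sigma|(\sum_y\nu(y)+\eta_{\ell-1})$. So Eq. 4 gives
$$\bar\rho:=\sum_{|v|\le\ell}\rho(v)\le K(\tau+\eta_{\ell-1}^2).$$

Consider the optimal chart of a solved string $y$. For $|\alpha|\ge2$ we have $\chi_\alpha-CX_\alpha=s(y_\alpha)\Gamma Q^{1/2}\xi_\alpha$. By Eq. 5 and the identity $F=C(F*F)$,
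$$\|\Delta_\alpha-C\Lambda_\alpha\|\le\rho(y_\alpha).\tag{7}$$
This also holds for $|\alpha|=1$, where $\Lambda_\alpha=0$.

Let $\hat u(v)$ be the entrywise absolute value of $A^+\hat F(v)$. Define recursively
$$b(v)=B\rho(v)\mathbf 1+R(b*\hat u+\hat u*b)(v).$$
We have $A^+C=R(A^+\otimes A^+)$ and $R\ge0$. So Eq. 7 and induction on $|\alpha|$ show that $b(y_\alpha)$ bounds the absolute values of both $A^+\Delta_\alpha$ and $A^+C\Lambda_\alpha$ entrywise. Since $C=AA^+C$, Eq. 7 at the top cell gives
$$\|e(y)\|\le\rho(y)+B\|b(y)\|.\tag{8}$$

Let $\bar b=\sum_{|v|\le\ell}b(v)$. Since $\sum_{|v|<\ell}\hat u(v)\le z+B\eta_{\ell-1}\mathbf 1$,
$$(\mathrm{Id}-M)\bar b\le K\big(\bar\rho+\eta_{\ell-1}\|\bar b\|_\infty\big)\mathbf 1.$$
Multiply by $N\ge0$. If $K_1$ is large enough, the last term can be absorbed, leaving $\|\bar b\|_\infty\le K\bar\rho$. Summing Eq. 8 gives Eq. 6. ∎

**Lemma 4** *The unsolved strings have total $\nu$-mass at most $K\tau$.*

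*Proof:* Let $y\in\mathcal S$. A least-squares residual is orthogonal to every direction in which it can be changed. Hence $\langle\lambda(y),\xi(\chi)\rangle=\|\xi^*\|>\tau$ for *every* chart $\chi$.

Apply this to the true chart, $\chi_\alpha=F(y_\alpha)$. Single words contribute at most $n\tau^2\le\tau/2$. By Eq. 5 and $\|W\|\le1$,
$$\frac\tau2\le\sum_{|\alpha|\ge2}\frac{\langle\lambda_\alpha(y),W\Phi(y_\alpha)\rangle+\|(e*e)(y_\alpha)\|}{s(y_\alpha)}.$$
Multiply by $s(y)$ and sum over $\mathcal S$. Eq. 3 and lemma 2 give
$$\frac\tau2\sum_{y\in\mathcal S}s(y)\le\mathrm{tr}(WH)+3n^2|\Sigma|\,\eta_n^2.$$
The stopping rule gives $\|WH\|_F\le2\tau^2$. With lemma 3, it follows that $\sum_{y\in\mathcal S}s(y)\le K\tau$.

Call a string $v$ *bad* if it is of one of three kinds:

- It lies in $\mathcal S$. Then $\nu(v)\le\nu(v^-)\le s(v)+\|e(v^-)\|$.
- It is solved and $\hat\nu(v)=0$. Then $\nu(v)\le\|e(v)\|$.
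- It has $\hat\nu(v)>0$ and is unbalanced, say on the right. By Eq. 2,
$$(1+1/n)\big(\nu(v)-\|e(v)\|\big)\le\nu(v)+\sum_w\|e(vw)\|,$$
so $\nu(v)\le n\big(2\|e(v)\|+\sum_w\|e(vw)\|\big)$.

Thus the bad strings have total $\nu$-mass at most $K\tau$.

Every unsolved string of length at most $n$ contains a bad one. To see this, take a shortest substring on which $\hat\nu=0$. If it is solved, it is bad. Otherwise it is stuck, so it lies in $\mathcal S$ or has an unbalanced proper substring. Finally, by Eq. 2, the strings of length at most $n$ that contain $v$ have mass at most $n^2\nu(v)$. ∎

Lemmas 3 and 4 and Eq. 2 give $\sum_y\|\hat F(y)-F(y)\|\le K\tau$. Choosing $\tau$ small proves theorem 1. ∎

### 9.2 Proof of Theorem 2

The next lemma shows that learned inside terms make good inside features.

**Lemma 5** *On a finite set of strings, let $F=Af^a$, where $\|A\|\le K$ and $\sigma_{\min}(A)\ge1/K$. Suppose $\sum\|\hat F-F\|\le\epsilon_1\le1$, with all sums over this set. Put $\phi=\hat F/\|\hat F\|$, $S=\sum\phi\hat F^\top$ and $I=\sum\phi(f^a)^\top$. Then $S$ is positive semidefinite, $\|IA^\top-S\|\le\epsilon_1$, and for all $\kappa$ and all unit $v$,*
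$$\Big(\sum|\kappa^\top\hat F|\Big)^2\le K\kappa^\top S\kappa,\qquad\Big(\sum|v^\top f^a|\Big)^2\le K(\|Iv\|+\epsilon_1).\tag{9}$$

*Proof:* The first two claims are immediate. The first inequality in Eq. 9 is Cauchy–Schwarz, since $\sum\|\hat F\|\le K$. For the second, take $\kappa=(A^+)^\top v$. Then $v^\top f^a=\kappa^\top F$, and $\kappa^\top S\kappa\le\|\kappa\|\|Iv\|+\|\kappa\|^2\epsilon_1$. ∎

*Truncation.* In any tree, $|x|^2$ equals $|x|$ plus twice the sum, over binary nodes, of the product of the children's widths. Hence $\mathbb E_p|x|^2\le L+2L^3\le3L^3$. The expected number of nodes in sentences longer than $n$ is therefore at most $6L^3/n$.

By the choice of $n$, discarding contexts and yields longer than $n$ costs at most $\epsilon/2$. It changes each $J^a$ by at most $\sigma/2$ in norm. It changes the sum in condition 2 by at most $\sqrt mL\|v\|/n\le\sigma\|v\|/2$. So both conditions survive with $\sigma/2$. From now on, $K$ may depend on $n$.

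*Step 1.* Let $J^a_i=\sum_{|o|=i}\psi(o)g^a(o)^\top$. For $|y|=j$ we have $F_a(y)=A^a_jf^a(y)$, where $A^a_j$ stacks the blocks $\omega(i+j-1)J^a_i$ for $i\le n$. Whatever $\omega$ is,
$$\|A^a_jv\|\ge\frac{\sigma}{\sqrt n}\Big\|\sum_{i\le n}J_i^av\Big\|\ge\frac{\sigma^2}{2\sqrt n}\|v\|.$$
In the first coordinate, $f_h(y)$ has coefficient at least $\sigma\sum_{|o|\le n}g_h(o)\ge\sigma^2/2$. So theorem 1 applies with $u=f$.

*Step 2.* Apply lemma 5 to the strings of length $j$, obtaining matrices $S_{a,j}$ and $I^a_j$. For each unit $v$, condition 2 gives some $j\le n$ with $\sum_{|y|=j}|v^\top f^a(y)|\ge\sigma/(2n)$. For small $\epsilon_1$, Eq. 9 then gives $\|I^a_jv\|\ge1/K$.

*Step 3.* By Eq. 1, $(f,g)$ is a system over $\Sigma\cup\{\#\}$ with masses at most $2L$. Its matrix is block triangular with diagonal blocks $M$ and $M^\top$, so it is $K$-stable. The second sampler has blocks
$$G_{a,j}(o)=\omega(|o|+j-1)\,I^a_j\,g^a(o).$$
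By step 2, stacking these over $j$ gives a matrix with $\sigma_{\min}\ge1/K$ for each value of $|o|$. In the first coordinate, $g_h(o)$ has coefficient at least $\sigma\sum_{|y|\le n}f_h(y)\ge\sigma/2$. So theorem 1 applies to the merged sampler.

*Step 4.* Fix $a$ and $j$, and drop these indices. Put $\kappa(o)=\omega(|o|+j-1)(A^+)^\top g^a(o)$. Then $\sum_o\|\kappa(o)\|\le K$, the target value is $F(y)^\top\kappa(o)$, and $G(o)=IA^\top\kappa(o)$.

In the estimate, replace $\hat G$ by $S\kappa$ and $\tilde S$ by $S$. In the target, replace $F$ by $\hat F$. If $\epsilon_1\le\theta/4$, these changes cost at most $K\epsilon_1/\theta^2$ in total. The remaining error is
$$\theta\sum_{o,y}\big|\hat F(y)^\top(S+\theta\,\mathrm{Id})^{-1}\kappa(o)\big|\le K\theta\,\big\|S^{1/2}(S+\theta\,\mathrm{Id})^{-1}\big\|\le K\sqrt\theta,$$
by Eq. 9. Sum over $a$ and $j$, then choose $\theta$, and then $\epsilon_1$. ∎

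### 9.3 Proof of Theorem 3

The words are $0$, $1$, $\star$, $\bullet$, and $w_{i,\beta}$ for $1\le i\le n$ and $\beta\in\{0,1\}$. Two pre-terminals $E_0,E_1$ both emit $\bullet$. Every other word has its own pre-terminal, which we identify with the word. For $k\in\{0,1\}$, the label $X_{i,k}$ has two states $X_{i,k}(b)$, $b\in\{0,1\}$. All other states have distinct labels.

The root rewrites to $\star\,X_{1,0}(0)$ with probability $1/2$, and to each $w_{i,\beta}\,X_{i,k}(\beta\oplus k)$ with probability $1/(8n)$. The remaining rules are
$$X_{i,k}(b)\to x\ X_{i+1,k}(b\oplus s_ix)\quad(i<n),\qquad X_{n,k}(b)\to x\ E_{b\oplus s_nx\oplus e},$$
where $x$ is a uniform bit and $e$ is the noise bit. Yields have length at most $n+2$.

Let $\sqrt2\,\psi$ consist of the constant 1 and the indicators $[[l=w_{i,\beta}]]$. For the label $X_{i,k}$, two rows of $J^a$ form a permutation matrix times $1/(8\sqrt2n)$. Every other label has one state, with expected count at least $1/(4n)$. So condition 1 holds with $\sigma=1/(12n)$.

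One-bracket examples can be simulated without knowing $s$. A labeled tree beginning with $\star$ is exactly a noisy parity sample. Given a sentence beginning with $w_{i,\beta}$, the bit $k$ is uniform, and so is the index of the final pre-terminal. One bracket reveals at most one of these two bits, so the simulator may draw them independently.

In the sentence $\star\,x_1\dots x_n\,\bullet$, the marginal of $E_{\langle s,x\rangle}$ exceeds that of the other final label by $2^{-n-2}$. An estimate with $\epsilon=1/40$ therefore predicts $\langle s,x\rangle$ for at least $9/10$ of all $x$. For uniform $x$, the predictions at $x$ and $x\oplus\mathbf e_i$ sum to $s_i$ modulo 2 with probability at least $4/5$. Majority votes recover $s$. ∎

### 9.4 Proof of Theorem 5

We learn the relation "descendant along the left edge" and invert it to obtain the relation "left child".

*Second moments.* Keep $n$ as above, and put $J=\sum_{|o|\le n}\psi(o)g(o)^\top$. Use the first bracket, with $Y=y$ and $Z=(2|x|-1)(1,\psi(o))$ when $|o|,|y|\le n$. This is a sampler for $(\nu,F)$, where $F=Jf$ and $\nu\ge\frac\sigma2\sum_hf_h$. Learn both to accuracy $\epsilon_1$ by theorem 1.

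Apply lemma 5 to all strings of length at most $n$, and set $\phi=0$ on longer strings. Condition 2 gives $\sigma_{\min}(I)\ge1/K$. So $\Omega=\sum_yF(y)\phi(y)^\top=JI^\top$ has rank $m$, and $\Theta=\Omega^+$ satisfies
$$\|\Theta\|\le K,\qquad I^\top\Theta=J^+.$$
Estimate $\Omega$ by an average and truncate its SVD at rank $m$. For matrices of equal rank, $\|X^+-Y^+\|\le2\|X^+\|\|Y^+\|\|X-Y\|$ (Wedin, 1973). We thus obtain $\hat\Theta$ within $K\epsilon_1$ of $\Theta$.

*Descendants.* Let $P_{hb}(v)=\sum_cR_{h,bc}f_c(v)$. Let $D_{hb}(v)$ be the total probability of derivations $h\Rightarrow^+b\,v$, in which the leftmost state $b$ is left unexpanded. Then
$$D(v)=P(v)+\sum_{v=v'v''}P(v'')D(v').\tag{10}$$
Substituting $f=R(f*f)$ in the first term shows that $(f,D)$ is a system. The mass of $D$ is $\sum_{q\ge1}M_1^q\le N$, and its diagonal block is $X\mapsto M_1X$. Hence the system is $K$-stable.

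Suppose that the first bracket has context $o$ and yield $yv$, and the second covers the proper prefix $y$. If $|o|,|y|,|v|\le n$, output
$$Y=v,\qquad Z=(2|x|-1)^2\big(1,\psi(o)\otimes\phi(y)\big).$$
In all other cases output $Z=0$. The weighted probability of $(o,y,v)$ is $g(o)^\top D(v)f(y)$. So this is a sampler for $\bar D=JDI^\top$, with a first coordinate whose coefficients are at least $\sigma/4$. Merge it with the previous sampler. Since $\sigma_{\min}(J\otimes I)\ge1/K$, theorem 1 gives $\hat D$ within $\epsilon_1$ of $\bar D$.

*Inversion.* Consider $d\times d$ matrix functions on strings of length at most $n$, now including the empty string. They form a normed algebra with
$$(X\circ Y)(v)=\sum_{v=v'v''}X(v'')Y(v'),\qquad\|X\|_1=\sum_v\|X(v)\|,$$
where $v'$ and $v''$ may be empty. Write $1$ for its unit, and put $\bar P=JPI^\top$. Since $I^\top\Theta J=\mathrm{Id}$, Eq. 10 becomes $\bar D=\bar P\circ(1+\Theta\bar D)$. It follows that
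$$(1+\Theta\bar D)^{-1}=1-\Theta\bar P,$$
which has norm at most $K$.

A Neumann series now shows that $\hat P=\hat D\circ(1+\hat\Theta\hat D)^{-1}$ satisfies $\|\hat P-\bar P\|_1\le K\epsilon_1$. The recursion $\hat P=\hat D-\hat P\circ(\hat\Theta\hat D)$, run over the suffixes of $v$, evaluates $\hat P(v)$ in polynomial time.

*The tensor.* Let $C=JR(J^+\otimes J^+)$. Then $\bar P(v)\Theta\kappa=C(\kappa\otimes F(v))$ for every $\kappa$. Also $J^+\Omega\Theta=J^+$. Hence
$$C=\Big(\sum_v\bar P(v)\otimes\phi(v)^\top\Big)(\Theta\otimes\Theta).\tag{11}$$

Fix a polynomial $K_0$ with $\|\bar P(v)\|\le K_0\nu(v)$. Put $U(v)=\hat P(v)/\hat\nu(v)$ if $\hat\nu(v)>0$ and $\|\hat P(v)\|\le2K_0\hat\nu(v)$, and put $U(v)=0$ otherwise. In either case,
$$\|\nu(v)U(v)-\bar P(v)\|\le\|\hat P(v)-\bar P(v)\|+2K_0|\hat\nu(v)-\nu(v)|.$$
So averaging $Z_1\,U(Y)\otimes\phi(Y)^\top$ over the first sampler estimates the sum in Eq. 11, and hence $C$, to within $K\epsilon_1$.

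The word vectors $F(w)$ are already estimated. The root vector is $\pi^\top J^+=\mathbb E[\phi(x)]^\top\Theta$, which we estimate to the same accuracy. Contracting the true parameters along a tree $t$ gives $p(t)$, because the factors $J^+J$ cancel. Let $\hat p(t)$ be the same contraction of the estimates.

*Summing over trees.* Change to the basis formed by the columns of $J$ and an orthonormal basis of their orthogonal complement. The true parameters become $R$, $f(w)$ and $\pi$, padded with zeros. The estimates are entrywise within $\epsilon_2=K\epsilon_1$ of them.

Let $R'$, $f'(w)$ and $\pi'$ be the padded parameters with every entry increased by $\epsilon_2$, and let $p'$ be their tree weights. A tree weight is a polynomial in the parameters with nonnegative coefficients, so $|\hat p-p|\le p'-p$.

Put $\zeta=z+\theta N\mathbf 1$, using $z$ and $N$ of the padded system. Since $MN=N-\mathrm{Id}$,
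$$\sum_wf'(w)+R'(\zeta\otimes\zeta)\le\zeta-\theta\mathbf 1+K(\theta^2+\epsilon_2)\mathbf 1\le\zeta,$$
provided that $\theta$ is small and $\epsilon_2\le\theta^2$. By induction on height, $\zeta$ bounds the total inside weight under the increased parameters. Hence $\sum_tp'(t)\le\pi'^\top\zeta\le1+K\theta$, and so $\sum_t|\hat p(t)-p(t)|\le K\theta$. ∎
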